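# Two Speeds of Robustness: Near-Minimax Mean Estimation in Symmetric Norms Against Manipulation Attacks under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A larger privacy budget $\epsilon$ makes local differential privacy (LDP) harder to manipulate. Known defenses improve exponentially in $\epsilon$ for frequency estimation, but only polynomially for $\ell_1$ mean estimation. We ask what determines this speed. We study non-interactive protocols for the sample mean of $n$ points in the unit ball of a norm on $\mathbb R^d$, against an attacker who sees all reports and replaces $q$ of them. For every symmetric norm and all $\epsilon\ge1$, we determine the minimax error up to logarithmic factors, using an inefficient aggregator. Two speeds occur in the cost of manipulation, $e^{-\epsilon/2}$ and $\epsilon^{-1/2}$, and their coefficients can be read off the norms of $0/1$ vectors. For $\ell_1$ with $\epsilon\ge\ln 3d$, our bounds match up to absolute constants. The manipulation term reaches its non-private value $q/n$ at $\epsilon\approx\ln d$, where the existing bound needs $\epsilon\approx d^2$. For $\epsilon\ge d$, all norms have the same minimax error up to a factor $O(\ln 2d)$. Finally, the trace norm exhibits a third speed, so symmetry cannot be dropped.**

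## 1. Introduction

Under LDP, each user randomizes its own data, and the server estimates a statistic from the noisy reports. An attacker who controls $q$ of the $n$ users can always shift a mean by $\alpha=q/n$, simply by lying about inputs. Forging the reports themselves can do far more damage. For frequency estimation over $d$ symbols with $\epsilon\le1$, an error of order $\min\{1,\alpha\sqrt d/\epsilon\}$ is unavoidable [2], [3].

**Existing Defenses.** Zhao et al. [1] proposed RobustLDP for the practically common case $\epsilon>1$. Their three tasks respond very differently to the budget. Up to logarithms, the manipulation term falls to the baseline $\alpha$ at $\epsilon=\ln d$ for frequency estimation, at $\epsilon=d^2$ for $\ell_1$ mean estimation, and at $\epsilon=1$ for $\ell_2$ mean estimation. They give no lower bounds. This leads to our question.

*Which property of a task determines how quickly a larger budget removes the attacker's advantage?*

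**Our Proposal.** We answer the question for all norms that are invariant under permutations and sign changes of the coordinates. Let $\phi(b)$ be the norm of a vector with $b$ ones and $d-b$ zeros. The profile $\phi(b)/\sqrt b$ is constant for $\ell_2$. In general, its largest rise and largest fall are

$$\kappa_\uparrow=\max_{a\le b}\frac{\phi(b)/\sqrt b}{\phi(a)/\sqrt a},\qquad \kappa_\downarrow=\max_{b\le a}\frac{\phi(b)/\sqrt b}{\phi(a)/\sqrt a}.$$

For $1\le\epsilon\le d$ and $\sqrt{d/n}\le\alpha\le1/\sqrt d$, the minimax error in the model of [1] is

$$\tilde\Theta\left(\alpha\Big(1+\frac{\kappa_\uparrow}{\sqrt{e^\epsilon}}+\frac{\kappa_\downarrow}{\sqrt\epsilon}\Big)\right).\tag{1}$$

The budget thus removes a rise exponentially fast, and a fall only at a square-root rate. Theorem 1 gives the formula for all $n$ and $q$. Table 1 summarizes the results.

TABLE 1: Error of non-interactive protocols. Rates are capped at 1, and $\Delta\le e^{-\epsilon/(d+2)}$ is defined in (7). The third column follows Theorems 2 and 3 of [1].

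| Norm | Range of $\epsilon$ | RobustLDP [1] | Minimax error (this paper) |
|---|---|---|---|
| $\ell_1$ | $[1,\ln3d]$ | $\tilde O\big(\frac d{\sqrt{n\epsilon}}+\alpha\sqrt d\big)$ | $\tilde\Theta\big(\frac d{\sqrt{ne^\epsilon}}+\alpha\sqrt{d/e^\epsilon}\big)$ |
| $\ell_1$ | $[\ln3d,d]$ | $\tilde O\big(\frac d{\sqrt{n\epsilon}}+\alpha\sqrt d\big)$ | $\Theta\big(\sqrt{\frac{d\ln(ed/\epsilon)}{n\epsilon}}+\alpha\big)$ |
| $\ell_1$ | $[d,\infty)$ | $\tilde O\big(\frac d{\sqrt{n\epsilon}}+\alpha+\frac{\alpha d}{\sqrt\epsilon}\big)$ | $\Theta\big(\frac\Delta{\sqrt n}+\alpha\big)$ |
| $\ell_2$ | $[d,\infty)$ | $O\big(\sqrt{\frac d{n\epsilon}}+\alpha\big)$ | $\Theta\big(\frac\Delta{\sqrt n}+\alpha\big)$ |
| Symmetric | $[1,d]$ | none | $\tilde\Theta(\Psi)$, see (6) |
| Arbitrary | $[d,\infty)$ | none | $\tilde\Theta\big(\frac\Delta{\sqrt n}+\alpha\big)$ |

The contributions are the following.

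- For every symmetric norm and $1\le\epsilon\le d$, we give a protocol and a lower bound that match up to logarithmic factors. The aggregator takes exponential time.
- For $\ell_1$ and $\epsilon\ge\ln3d$, we remove all logarithmic gaps. The protocol for $\ln 3d\le\epsilon\le d$ is efficient.
- For $\epsilon\ge d$, we show that the choice of norm changes the error by a factor of at most $O(\ln2d)$.
- For the trace norm on $m\times m$ matrices and $m/\sqrt n\le\alpha\le m^{-3/2}$, we show that the error is $\tilde\Theta(\alpha(1+\sqrt m/\epsilon))$ for all $\epsilon\ge1$. This is not of the form (1).

All our protocols are attack-agnostic: they use neither $q$ nor the attacker's strategy.

**Roadmap.** Sections 2 and 3 set up the problem, and Section 4 explains the main idea. Sections 5 to 8 present the four results. Section 9 discusses related work and Section 10 concludes. The error bounds are proved in the appendices.

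## 2. Preliminaries

We write $\lesssim$ and $\asymp$ for relations that hold up to absolute constants, and $C,C_1,C_2$ for absolute constants. Let $\Lambda=\ln(4nd)$. A tilde hides powers of $\Lambda$. The volume of a set $S\subset\mathbb R^d$ is $|S|$.

### 2.1. Local Differential Privacy

**Definition 1.** A randomizer $Q$ is $\epsilon$-LDP if $\mathrm P(Q(x)\in T)\le e^\epsilon\,\mathrm P(Q(x')\in T)$ for all inputs $x,x'$ and all measurable sets $T$.

**Randomized response.** On an alphabet of size $k$, randomized response keeps the true symbol with probability $\lambda_k=(e^\epsilon-1)/(e^\epsilon+k-1)$. Otherwise it outputs a uniform symbol. It is $\epsilon$-LDP.

**Posteriors.** Suppose a random input passes through an $\epsilon$-LDP randomizer. By Bayes' rule, the density $f$ of the posterior with respect to the prior almost surely satisfies

$$\operatorname{ess\,sup}f\le e^\epsilon\operatorname{ess\,inf}f\le e^\epsilon.\tag{2}$$

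### 2.2. Symmetric Norms

A norm is *symmetric* if permutations and sign changes of the coordinates preserve it. Such a norm is monotone in the absolute values of the coordinates. Averaging over permutations gives, for any set $S$ of at most $b\le d$ coordinates,

$$\|z\|\ge\frac{\phi(b)}b\sum_{j\in S}|z_j|.\tag{3}$$

In particular, $\phi(b)$ is nondecreasing and $\phi(b)/b$ is nonincreasing.

Let $\mathcal D$ be the set of powers of two in $[1,d]$, and let $L\lesssim\Lambda$ be its size. Let $z_b^*$ be the $b$-th largest absolute value of a coordinate of $z$. Monotonicity, and grouping the coordinates of ranks $b,\dots,2b-1$, give

$$\phi(a)z_a^*\le\|z\|\le\sum_{b\in\mathcal D}\phi(b)z_b^*\qquad\text{for every }a.\tag{4}$$

## 3. Problem Formulation and Existing Solutions

### 3.1. Threat Model

We use the framework of [1]. The server draws pre-defined information $\mathbf s_1,\dots,\mathbf s_n$, with any joint law, independently of the data. User $i$ computes one report $Y_i$ from $(x_i,\mathbf s_i)$ and private coins. The randomizer must be $\epsilon$-LDP for every fixed $\mathbf s_i$.

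**Attacker's capabilities.** After the reports are generated, the attacker selects at most $q$ users and replaces their reports.

**Attacker's knowledge.** The attacker knows the protocol and all $\mathbf s_i$ and $Y_i$. Our upper bounds hold even if it also knows the data.

### 3.2. Problem Formulation

Let $K$ be the unit ball of a norm on $\mathbb R^d$. The data are arbitrary points $x_i\in K$, and the target is $\mu=\frac1n\sum_ix_i$. The minimax error is

$$R=R(n,q,\epsilon)=\inf_{\text{protocols}}\ \sup_{\text{data, attacks}}\mathbb E\|\hat\mu-\mu\|.$$

It is nondecreasing in $q$ and nonincreasing in $\epsilon$. Moreover, $R\ge\alpha$. To see this, let the first $q$ users all hold $x$ or all hold $-x$, where $\|x\|=1$. The attacker replaces their reports by reports of the input $0$, which makes the two cases indistinguishable.

### 3.3. Existing Solutions

RobustLDP spends a large budget in two ways. For frequencies, it hashes the input into about $e^\epsilon$ groups and applies randomized response once. For means, it divides the budget among several one-dimensional projections.

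**Drawbacks.** Averaging more projections reduces the noise only by a factor $\sqrt\epsilon$. Hashing gains $\sqrt{e^\epsilon}$, but as used in [1] it applies only to inputs with one nonzero coordinate.

## 4. Our Proposal

### 4.1. Intuitions

Consider an input with $a$ nonzero coordinates, and an attacker who tries to distort $b$ coordinates of the estimate.

If $b>a$, the distortion is more spread out than the input. Sampling one coordinate of the input and hashing it is then effective, and the problem resembles frequency estimation over $b/a$ symbols.

If $b\le a$, the attacker can choose among $a/b$ blocks inside the input. A report carries at most $\epsilon$ nats of information about these blocks, so some block is poorly observed. No encoding can gain more than $\sqrt\epsilon$ in this case.

### 4.2. General Framework

Each user splits its input into layers of dyadic sparsity. The server measures every layer both by hashing and by projection. For each test direction, it uses the measurement suited to the sparsity of that direction. It then finds one vector consistent with all the tests.

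## 5. Mean Estimation in Symmetric Norms

### 5.1. Method Description

Let $1\le\epsilon\le d$. Put $\epsilon_0=\min\{\epsilon,\ln3d\}$, $t=\lfloor\epsilon/\epsilon_0\rfloor$ and $k=\lceil e^{\epsilon_0}\rceil$. In this section randomized response uses budget $\epsilon_0$, so $\lambda_2\ge\lambda_{2k}\ge1/6$.

For $a\in\mathcal D$, the *layer* $u^a$ of $x$ is $\phi(a)$ times the restriction of $x$ to its coordinates of ranks $a,\dots,2a-1$. Thus $x=\sum_au^a/\phi(a)$. By (4), $u^a\in[-1,1]^d$. Fix a set $S$ of exactly $a$ coordinates containing its support.

**Pre-defined information.** Each user receives $t$ independent *probes*. A probe has a uniformly random layer $a$ and one of two equally likely types.

- A *projection probe* contains $g\sim N(0,I_d)$.
- A *hash probe* contains independent uniform signs $\sigma_j$ and independent labels $h_j$, for $j\in[d]$. A label takes each value in $[k]$ with probability $1/(ak)$, and is $0$ otherwise.

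**Local randomizer.** Write $u=u^a$. For a projection probe, the user draws a sign with mean $\operatorname{sign}\langle g,u\rangle\|u\|_2/\sqrt a$ and applies randomized response. The output $Y$ is decoded as

$$v=\lambda_2^{-1}\sqrt{\pi a/2}\;Yg.$$

For a hash probe, some $j\in S$ has $h_j\ne0$ with probability $\rho_a=1-(1-1/a)^a\ge1/2$. In that case the user picks such an index $J$ uniformly, draws a sign $\xi$ with mean $u_J$, and forms the symbol $(h_J,\xi\sigma_J)\in[k]\times\{\pm1\}$. Otherwise it forms a uniform symbol. It then applies randomized response. The output $(H,Y)$ is decoded as

$$v=\frac a{\lambda_{2k}\rho_a}\,Y\sum_{j:h_j=H}\sigma_je_j.$$

In both cases $\mathbb Ev=u$. For projections, this follows from $\mathbb E[g\operatorname{sign}\langle g,u\rangle]=\sqrt{2/\pi}\,u/\|u\|_2$. For hashing, uniform symbols and coordinates $j\ne J$ contribute zero in expectation, and $J$ is uniform on $S$.

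**The aggregator.** A *test* is a vector $y\in\{0,\pm1\}^d$ with $b\in\mathcal D$ nonzero entries. Let $[\cdot]_M$ denote clipping to $[-M,M]$. For each user, layer $a$ and test $y$, the server computes

$$T_{a,y}=\begin{cases}\Big[\frac{2L}t\sum_{\rm proj}\langle y,v\rangle\Big]_M,\quad M=b+C_1L\sqrt{\Lambda ab/t},& b\le a,\\[6pt] \frac{2L}t\sum_{\rm hash}\big[\langle y,v\rangle\big]_{M'},\quad M'=C_1\Lambda a\big(1+\sqrt{b/(ak)}\big),& b>a.\end{cases}$$

The sums range over the user's probes of layer $a$ and the indicated type. Let $\hat\theta_{a,y}$ be the average of $T_{a,y}$ over the users. Define the tolerances

$$\eta_{a,b}(\gamma)=C_2\Lambda^3\cdot\begin{cases}b\Big(\gamma+\big(\gamma+\sqrt{b/n}\big)\sqrt{a/(b\epsilon)}\Big),&b\le a,\\[4pt] a\Big(1+\sqrt{b/(ae^\epsilon)}\Big)\Big(\gamma+\sqrt{b/(n\epsilon)}\Big),&b>a.\end{cases}$$

For each layer, the server finds the smallest $\gamma\ge0$ for which some $\hat u^a$ satisfies

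$$\|\hat u^a\|_\infty\le1,\qquad\|\hat u^a\|_1\le a,\qquad|\langle y,\hat u^a\rangle-\hat\theta_{a,y}|\le\eta_{a,b}(\gamma)\ \text{ for all tests }y.\tag{5}$$

It outputs a point of $K$ nearest to $\sum_a\hat u^a/\phi(a)$. Problem (5) is a linear program with exponentially many constraints.

### 5.2. Theoretical Analysis

With $a,b$ ranging over $[d]$, define

$$E_\uparrow=\max_{a\le b}\frac{a\phi(b)}{b\phi(a)}\min\left\{1,\Big(\alpha+\sqrt{\frac bn}\Big)\sqrt{\frac b{ae^\epsilon}}\right\},\qquad E_\downarrow=\max_{b\le a}\frac{\phi(b)}{\phi(a)}\min\left\{1,\alpha\sqrt{\frac a{b\epsilon}}\right\},$$

$$\Psi=\min\left\{1,\ \alpha+\sqrt{\frac d{n\epsilon}}+E_\uparrow+E_\downarrow\right\}.\tag{6}$$

**Theorem 1.** *Let the norm be symmetric, $1\le\epsilon\le d$ and $0\le q\le n$.*

*(Privacy guarantee) The protocol above is $\epsilon$-LDP.*

*(Performance guarantee) Under every attack, $\mathbb E\|\hat\mu-\mu\|\lesssim\Lambda^5\Psi$.*

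*(Lower bound) $R\gtrsim\Lambda^{-1/2}\Psi$.*

Privacy follows by composing $t$ reports of budget $\epsilon_0$. The other claims are proved in Appendix B.

Suppose $\sqrt{d/n}\le\alpha\le1/\sqrt d$. Then $\alpha$ dominates the sampling terms, and the truncations at 1 affect only constants. This gives (1). We discuss three cases in this range.

- *1) $\ell_p$ with $p\le2$.* Here $\kappa_\uparrow=d^{1/p-1/2}$ and $\kappa_\downarrow=1$. The error is $\tilde O(\alpha)$ once $\epsilon\ge(2/p-1)\ln d$.
- *2) $\ell_p$ with $p\ge2$.* Here $\kappa_\uparrow=1$ and $\kappa_\downarrow=d^{1/2-1/p}$. The budget needed is $d^{1-2/p}$, up to logarithms. So $\ell_p$ and its dual are equally vulnerable at $\epsilon=1$, but need exponentially different budgets.
- *3) The sum of the $j$ largest absolute values.* Here $\kappa_\uparrow=\sqrt j$ and $\kappa_\downarrow=\sqrt{d/j}$. For $\sqrt d\ll j\ll d$, an exponential phase is followed by a square-root phase.

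## 6. $\ell_1$ Mean Estimation

For $\ell_1$, the maximum in $E_\uparrow$ is attained at $(a,b)=(1,d)$. This gives the first row of Table 1. The upper bound in that row also follows by rounding each input to one signed coordinate and running the frequency protocol of [1]. We now treat $\ln3d\le\epsilon\le d$ without logarithmic loss.

### 6.1. Method Description

**Pre-defined information.** None is needed.

**Local randomizer.** Let $t\ge1$ be the largest integer with $t\binom{2d+t}t\le e^\epsilon$. The user draws $t$ independent samples from $\{0,\pm e_1,\dots,\pm e_d\}$. Each equals $\operatorname{sign}(x_j)e_j$ with probability $|x_j|$, and $0$ with the remaining probability. The user sends the multiset of samples by randomized response over all $k=\binom{2d+t}t$ multisets, using the full budget.

**The aggregator.** The server decodes a multiset as the sum of its elements divided by $\lambda_kt$. It averages the decoded vectors.

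### 6.2. Theoretical Analysis

**Theorem 2.** *For the $\ell_1$ norm, $\ln3d\le\epsilon\le d$ and $0\le q\le n$,*

$$R\asymp\min\left\{1,\ \sqrt{\frac{d\ln(ed/\epsilon)}{n\epsilon}}+\alpha\right\}.$$

*The protocol above is $\epsilon$-LDP and attains this rate.*

The proof is in Appendix C. Compared with [1], the manipulation term is smaller by a factor $\sqrt d$, and the attack-free term by a factor $\sqrt{d/\ln(ed/\epsilon)}$.

## 7. Mean Estimation in Arbitrary Norms

### 7.1. Method Description

Let $\epsilon\ge d$, and define

$$\Delta=\min\Big\{e^{-\epsilon/(d+2)},\ \big(\sqrt n\,e^{-\epsilon}\big)^{1/(d+1)}\Big\},\qquad\beta=\max\{\Delta^2,\Delta/\sqrt n\}.\tag{7}$$

These quantities satisfy

$$\Delta^d\beta=e^{-\epsilon},\qquad\min\{\beta,\sqrt{\beta/n}\}=\Delta/\sqrt n.\tag{8}$$

Fix an ellipsoid $\mathcal E=A\mathbb B_2^d$ such that $K$ is covered by at most $e^{d/8}$ translates of $\mathcal E$. Let $\Gamma=\max\{1,\mathbb E\|A\theta\|\}$, where $\theta$ is uniform on the Euclidean unit sphere. Put $W=\mathcal E\cap100\Gamma K$, $\tau=200\Delta$ and $p_0=\beta/d$.

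**Local randomizer.** With probability $1-p_0$, the user sends a uniform point of $x+\tau W$. Otherwise it sends a uniform point of $K+\tau W$.

**The aggregator.** The server replaces reports outside $K+\tau W$ by $0$, averages, and divides by $1-p_0$.

### 7.2. Theoretical Analysis

**Theorem 3.** *For every norm on $\mathbb R^d$, $\epsilon\ge d$ and $0\le q\le n$,*

$$\alpha+\frac\Delta{\sqrt n}\ \lesssim\ R\ \lesssim\ \alpha+\Gamma\Delta\Big(\alpha+\frac1{\sqrt n}\Big).$$

*The protocol above is $\epsilon$-LDP and attains the upper bound. The ellipsoid can always be chosen with $\Gamma\lesssim\ln2d$. For $\ell_1$ and $\ell_2$ it can be chosen with $\Gamma\lesssim1$.*

The proof is in Appendix D and does not use Theorems 1 and 2. Together, the three theorems show that the attack-free $\ell_1$ error has three phases. It falls exponentially until $\epsilon\approx\ln d$, polynomially until $\epsilon\approx d$, and exponentially in $\epsilon/d$ afterwards.

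## 8. Mean Estimation in the Trace Norm

The trace norm of a matrix is the $\ell_1$ norm of its singular values. One might expect it to behave like $\ell_1$, but it does not.

**Theorem 4.** *Consider the trace norm on real $m\times m$ matrices. If $\epsilon\ge1$ and $m/\sqrt n\le\alpha\le m^{-3/2}$, then*

$$\alpha\Big(1+\frac{\sqrt m}\epsilon\Big)\lesssim R\lesssim\Lambda\,\alpha\Big(1+\frac{\sqrt m}\epsilon\Big).$$

The protocol and the proof are in Appendix E.

No choice of coefficients makes (1) fit this curve. Take $n=m^6$ and $q=m^4$. The values at $\epsilon=1$ and $\epsilon=\sqrt m$ would force $\kappa_\uparrow=\tilde O(\sqrt m)$ and $\kappa_\downarrow=\tilde O(m^{1/4})$. At $\epsilon=\ln m$, formula (1) would then give $\tilde O(\alpha m^{1/4})$, whereas the error is $\tilde\Theta(\alpha\sqrt m)$.

## 9. Related Work

**Manipulation attacks.** Cheu et al. [2] initiated the theory. Acharya et al. [3] proved lower bounds for discrete distributions, both for $\epsilon=O(1)$ and for communication constraints. Lemma 3 below is their coupling argument. Chhor and Sentenac [4] treated corrupted batches for $\epsilon\le1$, and Zhao et al. [5] bounded the $\ell_1$ error for sparse vectors. The dimension-free $\ell_\infty$ bound in [2] assumes that victims are chosen independently of the public randomness, so it does not conflict with Theorem 1.

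**LDP without attacks.** The projection probe is a version of the randomizer of Duchi et al. [6]. Lemmas 1 and 2 follow the information-contraction method of [6], [7], [8]. A rate of the same shape as the attack-free term in Theorem 2 appears in user-level distribution estimation [9]. The sampling step in Section 6 is Maurey's empirical method. The mechanism in Section 7 uses a privacy blanket [10]. The exponents in (7) are known in related settings, namely for scalar additive noise [11] and, for $d+2$, in single-message shuffling [12].

**Geometry and communication.** Level-set decompositions of symmetric norms have been used for statistical queries [13] and for inner product estimation [14]. Inequality (12) is an entropy form of an inequality of Gluskin and Milman [15]. The hard instance for Theorem 4 is adapted from the hidden matching problem [16].

To our knowledge, the rates in Theorems 1 to 4 under manipulation, and the law (1), are new.

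## 10. Conclusion

For non-interactive protocols and symmetric norms, the rise and the fall of $\phi(b)/\sqrt b$ determine, up to logarithms, how quickly a larger budget reduces manipulation. The $\ell_1$ profile only rises, so a budget of about $\ln d$ already brings the manipulation term down to $q/n$. We leave open whether the logarithmic gap in Theorem 1 can be closed, and whether its rate can be attained in polynomial time.

## Appendix A. Hard Instances and the Attack

Divide $ar$ coordinates into $a$ groups of size $r$. For $z\in\{\pm1\}^{ar}$ and $0\le\delta\le1/2$, define a law $P_z$ on $\{0,\pm1\}^{ar}$ as follows. Independently in each group, choose a uniform coordinate $j$ and give it a sign with mean $\delta z_j$. All other coordinates are zero. The mean of $P_z$ is $\delta z/r$. Put

$$\psi_j(X)=\frac{X_j}{1+\delta z_jX_j},\qquad I_r=\min\Big\{\frac{2e^\epsilon}r,\ \frac{32\epsilon}{\ln(er)}\Big\}.$$

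**Lemma 1.** *If $Y$ is an $\epsilon$-LDP report of $X\sim P_z$, then $\|\mathbb E[\psi(X)\mid Y]\|_2^2\le I_r$ almost surely.*

*Proof.* Given that $j$ is chosen, $\psi_j$ has mean zero, second moment at most $4/3$, and absolute value at most $2$. The $\psi_j$ are therefore orthogonal, with $\mathbb E\psi_j^2\le2/r$. By (2), the posterior density has second moment at most $e^\epsilon$. Bessel's inequality gives the first bound.

Let $\ell=\ln(er)$. We claim that $1+(\cosh w-1)/r\le e^{2w^2/\ell}$ for all real $w$. If $|w|\ge\ell/2$, the left side is at most $e^{|w|}\le e^{2w^2/\ell}$. Otherwise,

$$\frac{\cosh w-1}r\le\frac{w^2e^{\ell/2}}{2r}\le\frac{w^2}\ell,$$

which proves the claim. For one group $G$ and any vector $w$, it follows that

$$\mathbb E\exp\Big(\sum_{j\in G}w_j\psi_j\Big)\le1+\sum_{j\in G}\frac{\cosh2w_j-1}r\le\exp\Big(\frac8\ell\sum_{j\in G}w_j^2\Big).$$

Let $\nu=\mathbb E[\psi\mid Y]$. Independence of the groups, Jensen's inequality and (2) give $\langle w,\nu\rangle\le\epsilon+8\|w\|_2^2/\ell$. Taking $w=\ell\nu/16$ gives the second bound. ∎

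**Lemma 2.** *Let $\delta=\min\{1/2,\sqrt{ar/(8nI_r)}\}$, let $z$ be uniform, and let the inputs be i.i.d. from $P_z$, with sample mean $\bar X$. Without any attack, every protocol satisfies*

$$\frac1a\,\mathbb E\|\hat\theta-\bar X\|_1\ge\frac\delta2-\min\{2,\sqrt{r/n}\}.$$

*Proof.* Condition on the pre-defined information. Flipping $z_j$ multiplies the input density by $1-2\delta z_j\psi_j$. The resulting $\chi^2$ divergence for one report is $4\delta^2\,\mathbb E(\mathbb E[\psi_j\mid Y])^2$.

By Lemma 1, the Kullback–Leibler divergences between transcripts, summed over $j$, total at most $4n\delta^2I_r$. By Pinsker's inequality, the average total variation distance is at most $\sqrt{2n\delta^2I_r/(ar)}\le1/2$. The two-point bound in each coordinate then gives $\mathbb E\|\hat\theta-\delta z/r\|_1\ge a\delta/2$.

Finally, each coordinate of $X$ has variance at most $1/r$, and $\|X\|_1=a$. Hence $\mathbb E\|\bar X-\delta z/r\|_1\le a\min\{2,\sqrt{r/n}\}$. ∎

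**Lemma 3.** *Fix a protocol with worst-case error $R'$. Let $P,P'$ be laws on $K$ with means $\theta,\theta'$. Suppose the total variation distance between the induced report laws, averaged over users and pre-defined information, is at most $\alpha/4$. Let $N\le\|\cdot\|$ be a seminorm. Suppose that, under each law, the sample mean has expected $N$-distance at most $\zeta$ from the population mean. Then*

$$R'+\zeta\ge\tfrac38N(\theta-\theta').$$

*Proof.* Draw the inputs from $P$. Using maximal couplings, the attacker converts each report into one with the law induced by $P'$. The expected number of changes is at most $q/4$, so with probability at least $3/4$ it can afford all of them.

Let $\hat\mu'$ be the estimate on the fully converted reports. Then $\mathbb EN(\hat\mu'-\theta')\le R'+\zeta$. The expectation of $N(\hat\mu'-\theta)$, restricted to the affordable event, is also at most $R'+\zeta$. Apply the triangle inequality on that event. ∎

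## Appendix B. Proof of Theorem 1

Let $\bar u^a$ be the average of the users' layers. Note that $t\ge\epsilon/(2\Lambda)$. There are at most $(2d)^b$ tests with $b$ nonzero entries. We apply each concentration bound below with failure probability $e^{-Cb\Lambda}$, so that all of them hold together with probability at least $1-1/n$.

**Tests with $b\le a$.** Before clipping, an honest statistic is the average of $t$ independent terms with mean $\langle y,u^a\rangle\in[-b,b]$. Each term has absolute value at most $CL\sqrt a\,|\langle y,g\rangle|$. The centered average is therefore sub-Gaussian with parameter $\nu\asymp L\sqrt{ab/t}$.

For large $C_1$, clipping at $M$ changes the mean by at most $\nu/n$. It does not increase the distance to $\langle y,u^a\rangle$, so the centered clipped statistic is still $O(\nu)$-sub-Gaussian. Any attack changes the average by at most $2\alpha M$. Thus

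$$|\hat\theta_{a,y}-\langle y,\bar u^a\rangle|\lesssim\alpha M+\nu\sqrt{b\Lambda/n}.\tag{9}$$

**Tests with $b>a$.** For a fixed $h\in[k]$, the sum $\sum_{j:h_j=h}\sigma_jy_j$ has independent centered terms bounded by 1, with total variance $b/(ak)$. Apply Bernstein's inequality and a union bound over the $k\le3d$ values of $h$. For large $C_1$, this gives $|\langle y,v\rangle|\le M'$ except with probability $(nd)^{-2}$.

Since $|\langle y,v\rangle|\le12ad$ always, the clipping bias is at most $12a/(nd)\lesssim a\sqrt{b/(n\epsilon)}$. The honest average consists of $nt$ independent terms bounded by $2LM'$, and any attack changes it by at most $4\alpha LM'$. Hoeffding's inequality gives

$$|\hat\theta_{a,y}-\langle y,\bar u^a\rangle|\lesssim LM'\big(\alpha+\sqrt{b\Lambda/(nt)}\big).\tag{10}$$

**The overall error.** We have $k\ge\min\{e^\epsilon,d\}$. For large $C_2$, both (9) and (10) therefore bound the error by $\eta_{a,b}(\alpha)$. So $\bar u^a$ satisfies (5) with $\gamma=\alpha$, and the server selects some $\gamma\le\alpha$.

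Let $z=\hat u^a-\bar u^a$. Testing with the signs of the $b$ largest coordinates of $z$ gives $bz_b^*\le2\min\{\eta_{a,b}(\alpha),a,b\}$. Projection onto $K$ at most doubles the error. By (4),

$$\|\hat\mu-\mu\|\le4\sum_{a,b\in\mathcal D}\frac{\phi(b)}{b\phi(a)}\min\{\eta_{a,b}(\alpha),a,b\}.$$

The weights $\phi(b)\min\{a,b\}/(b\phi(a))$ are at most 1. Hence a term with $b\le a$ is $\lesssim\Lambda^3(\alpha+\sqrt{d/(n\epsilon)}+E_\downarrow)$. A term with $b>a$ satisfies the same bound with $E_\uparrow$ in place of $E_\downarrow$. There are $L^2$ terms. The error never exceeds 2, so the failure event contributes at most $2/n\le2\sqrt{d/(n\epsilon)}$. This proves the performance guarantee.

**Lower bound: the first two terms.** We know that $R\ge\alpha$. At budget $d$ we have $\Delta\ge1/e$, so Theorem 3 and monotonicity give $R\gtrsim n^{-1/2}$.

Apply Lemma 2 with $a=d$, $r=1$ and inputs $X/\phi(d)$. By (3), $R+n^{-1/2}\gtrsim\min\{1,\sqrt{d/(n\epsilon)}\}$. Therefore

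$$R\gtrsim\min\{1,\sqrt{d/(n\epsilon)}\}.\tag{11}$$

**Lower bound: $E_\downarrow$.** Fix $b\le a$, and take $m=\lfloor a/b\rfloor$ disjoint blocks of $b$ coordinates. Encode $X\in\{\pm1\}^m$ as the point of $K$ that equals $X_j/\phi(a)$ on block $j$. Compare the uniform law with the law of density $1+\delta X_j$.

For any report, the total variation distance is $\frac\delta2\mathbb E|\mathbb E[X_j\mid Y]|$. Apply Lemma 1 with groups of size one and no bias. It bounds the average of this distance over $j$ by $\frac\delta2\sqrt{32\epsilon/m}$. So for $\delta=\min\{1,\alpha\sqrt{m/(128\epsilon)}\}$, some $j$ satisfies the hypothesis of Lemma 3.

Let $N$ be the norm of the restriction to block $j$. Then $\zeta\le n^{-1/2}\lesssim R$, and the two means are $\delta\phi(b)/\phi(a)$ apart. Hence $R\gtrsim E_\downarrow$.

**Lower bound: $E_\uparrow$.** If $\epsilon\ge2\ln3d$, then $d/e^\epsilon\le1/\epsilon$. In this case $E_\uparrow\le\min\{1,\alpha+\sqrt{d/(n\epsilon)}\}\lesssim R$.

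Otherwise, (11) gives $\zeta:=\min\{2,\sqrt{d/n}\}\lesssim\sqrt\Lambda\,R$. Fix $a\le b$, and put $r=\lfloor b/a\rfloor$ and $w=a\phi(b)/(b\phi(a))\le1$. We use two instances.

First, apply Lemma 2 to the inputs $X/\phi(a)$. By (3) and $I_r\le2e^\epsilon/r$,

$$R+\zeta\gtrsim w\min\Big\{1,\sqrt{b/n}\sqrt{b/(ae^\epsilon)}\Big\}.$$

Second, take $r$ disjoint blocks of $a$ coordinates. Encode $X\in\{\pm e_1,\dots,\pm e_r\}$ as the point that equals $X_j/\phi(a)$ on block $j$. Compare the uniform law with the law of density $1+\delta\langle z,X\rangle$.

By Lemma 1 with one group and no bias, the total variation distance, averaged over $z\in\{\pm1\}^r$, is at most $\frac\delta2\sqrt{2e^\epsilon/r}$. So Lemma 3 applies for some $z$ when $\delta=\min\{1,\alpha\sqrt{r/(8e^\epsilon)}\}$.

Let $N$ be the right side of (3), with $S$ the union of the blocks. The two means are $w\delta$ apart, and the sampling error is at most $\zeta$. Thus

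$$R+\zeta\gtrsim w\min\Big\{1,\alpha\sqrt{b/(ae^\epsilon)}\Big\}.$$

Adding the last two bounds gives $E_\uparrow\lesssim\sqrt\Lambda\,R$. ∎

## Appendix C. Proof of Theorem 2

The protocol is one application of randomized response, so it is $\epsilon$-LDP. Write $\lambda=\lambda_k$. Since $k\le e^\epsilon/t$, we have $\lambda\ge1/3$ and $1-\lambda\le1/t$.

**Error caused by manipulation.** Every decoded vector has $\ell_1$ norm at most 3. An attack therefore moves the estimate by at most $6\alpha$, and the total error never exceeds 4.

**Error without attack.** A uniform multiset decodes to a centered vector, so $\mathbb Ev=x$. Moreover,

$$\mathbb E\|v-x\|_2^2\le\frac{\|x\|_2^2+1/t}\lambda+\frac{1-\lambda}{\lambda^2}-\|x\|_2^2\le\frac{15}t.$$

The expected $\ell_1$ error of the average is thus at most $\sqrt{15d/(nt)}$.

It remains to show that $t\gtrsim\epsilon/\ln(ed/\epsilon)$. This is clear if $t'=t+1$ exceeds $\epsilon$. Otherwise, maximality of $t$ gives

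$$\epsilon\le t'\ln\frac{3e^2d}{t'}\le t'\ln\frac{3e^2d}\epsilon+\frac\epsilon e,$$

and the claim follows.

**Lower bound.** Since $R\ge\alpha$, we may take $q=0$. Let $a=\lceil2^{12}\epsilon\rceil$. If $a>d$, then $\epsilon\asymp d$ and (11) suffices.

Otherwise, put $r=\lfloor d/a\rfloor$ and $\delta_n=\sqrt{ar/(8nI_r)}$. From $I_r\le32\epsilon/\ln(er)$ we obtain

$$\delta_n\ge4\sqrt{r/n},\qquad\delta_n\gtrsim\sqrt{\frac{d\ln(ed/\epsilon)}{n\epsilon}}.$$

If $\delta_n\le1/2$, Lemma 2 with inputs $X/a$ gives $R\ge\delta_n/4$.

If $\delta_n>1/2$, let $j$ be the least integer with $\delta_{jn}\le1/2$. Then $\delta_{jn}\ge1/\sqrt8$. Running a protocol on $j$ disjoint sets of $n$ users and averaging shows that $R(n,0,\epsilon)\ge R(jn,0,\epsilon)\gtrsim1$. ∎

## Appendix D. Proof of Theorem 3

**Privacy.** Markov's inequality gives $|W|\ge0.99|\mathcal E|$. By the covering assumption,

$$V:=\frac{|K+\tau W|}{|\tau W|}\le\frac{e^{d/8}(1+1/\tau)^d}{0.99}.$$

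The ratio of any two output densities is at most $1+(1-p_0)V/p_0\le V/p_0$. By (8), it suffices to show that $dV\Delta^d\le1$. Since $\Delta\le e^{-d/(d+2)}$, this follows from

$$d^{1/d}e^{1/8}\big(e^{-d/(d+2)}+1/200\big)\le0.99.$$

The left side is below $0.82$ for $d=1$, below $0.981$ for $d=2$, and below $0.91$ for $d\ge3$.

**Error caused by manipulation.** Accepted reports have norm at most $B=1+100\tau\Gamma\lesssim1+\Gamma\Delta$. Also $1-p_0\ge1-e^{-1/3}$. An attack therefore contributes $O(\alpha B)$.

**Error without attack.** Write a report as $Y_i=(1-\chi_i)(x_i+\tau U_i)+\chi_iZ_i$. Here $\chi_i$ is Bernoulli$(p_0)$, $U_i$ is uniform on $W$, and $Z_i$ is uniform on $K+\tau W$. Then

$$Y_i-(1-p_0)x_i=\tau(1-\chi_i)U_i+\xi_i,\qquad\xi_i=(p_0-\chi_i)x_i+\chi_iZ_i.$$

The $\xi_i$ are centered, with $\mathbb E\|\xi_i\|\lesssim p_0B$ and $\mathbb E\|\xi_i\|^2\lesssim p_0B^2$. By John's theorem, the norm is within a factor $\sqrt d$ of a Euclidean norm. Using (8),

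$$\frac1n\mathbb E\Big\|\sum_i\xi_i\Big\|\lesssim B\min\{p_0,\sqrt{dp_0/n}\}\lesssim\frac{\Gamma\Delta}{\sqrt n}.$$

Next, let $U_i'$ be uniform on $\mathcal E$, $\theta_i$ uniform on the sphere, and $g_i$ standard Gaussian. Then

$$0.99\,\mathbb E\Big\|\sum_iU_i\Big\|\le\mathbb E\Big\|\sum_iU_i'\Big\|\le\mathbb E\Big\|\sum_iA\theta_i\Big\|\le\frac{\mathbb E\|\sum_iAg_i\|}{\mathbb E\|g_1\|_2}\le\Gamma\sqrt n.$$

The first step is Jensen's inequality, since $U_i'$ is a mixture of $U_i$, with weight at least $0.99$, and a centered vector. The second is the contraction principle. The third is Jensen's inequality applied to $g_i=\|g_i\|_2\theta_i$. Dropping the centered summands with $\chi_i=1$ does not increase the expected norm. This proves the upper bound.

**Choice of the ellipsoid.** We use two classical results [17]. Let $\|\cdot\|_*$ be the dual norm and $g$ a standard Gaussian vector.

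- (Figiel, Tomczak-Jaegermann, Pisier.) After a suitable linear change of coordinates, $\mathbb E\|g\|\cdot\mathbb E\|g\|_*\lesssim d\ln2d$.
- (Sudakov.) $K$ is covered by at most $\exp(C(\mathbb E\|g\|_*/\rho)^2)$ Euclidean balls of radius $\rho$.

Take $\mathcal E=\rho\mathbb B_2^d$ with $\rho=\sqrt{8C/d}\;\mathbb E\|g\|_*$. Then $\Gamma\lesssim\ln2d$.

For $\ell_2$, take $\mathcal E=K$. For $\ell_1$, round toward zero to the grid $(C/d)\mathbb Z^d$, and let $j=\lfloor d/C\rfloor$. There are at most $\binom{2d+j}j\le(3eC)^{d/C}$ possible results, which is at most $e^{d/8}$ for large $C$. The rounding error lies in $\mathcal E=(C/\sqrt d)\mathbb B_2^d\subset CK$, so $\Gamma\le C$.

**Lower bound.** Let $Z$ be a translate of a sum of $j\ge1$ independent bounded vectors, each with density at most $1/|\rho K|$. We claim that

$$\mathbb E\|Z\|\ge\rho\sqrt j/e.\tag{12}$$

Each summand has differential entropy $h\ge\ln|\rho K|$. The entropy power inequality [18] states that $e^{2h/d}$ is superadditive over independent summands. Hence $h(Z)\ge\ln|K|+d\ln(\rho\sqrt j)$.

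In the other direction, compare $Z$ with the density $w^de^{-w\|z\|}/(d!\,|K|)$, where $w=d/\mathbb E\|Z\|$. Nonnegativity of relative entropy and $d!\le d^d$ give $h(Z)\le\ln|K|+d\ln(e\,\mathbb E\|Z\|)$. This proves (12).

Now draw the inputs independently and uniformly from $K$, with no attack. Condition on the pre-defined information and the reports. The inputs remain independent. Let $f_i$ be their posterior densities relative to the uniform law. One of two cases holds.

*1) At least $n/2$ users have $\operatorname{ess\,sup}f_i\le\Delta^{-d}$.* Condition on the other inputs and apply (12) with $\rho=\Delta$. The error is $\gtrsim\Delta/\sqrt n$.

*2) At least $n/2$ users have $\operatorname{ess\,sup}f_i>\Delta^{-d}$.* By (2) and (8), these users have $f_i\ge\beta$ almost everywhere. So each of their posteriors is a mixture that gives weight $\beta$ to the uniform law on $K$.

Let $H$ be the number of these inputs drawn from the uniform component. It is binomial, with mean at least $n\beta/2$. Condition on which inputs these are and on all other inputs. Then (12) with $\rho=1$ bounds the error below by $\mathbb E\sqrt H/(en)$. By Hölder's inequality and (8),

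$$\mathbb E\sqrt H\ge\frac{(\mathbb EH)^{3/2}}{(\mathbb EH^2)^{1/2}}\ge\frac{\mathbb EH}{\sqrt{1+\mathbb EH}}\gtrsim\min\{n\beta,\sqrt{n\beta}\}=\Delta\sqrt n.$$

In both cases the error is $\gtrsim\Delta/\sqrt n$. Together with $R\ge\alpha$, this proves the lower bound. ∎

## Appendix E. Proof of Theorem 4

**Upper bound.** By the singular value decomposition, every $x\in K$ is the mean of a random matrix $uu'^\top$ with unit vectors $u,u'$. The user draws such a pair. For each of the two vectors, it answers $t=\lceil\epsilon\rceil$ projection probes in $\mathbb R^m$, with $a=1$ and budget $\epsilon/(2t)\ge1/4$. The total budget is $\epsilon$.

Given $u,u'$, the averaged decodings are $\hat u=u+\chi$ and $\hat u'=u'+\chi'$. The vectors $\chi,\chi'$ are independent, centered and $O(t^{-1/2})$-sub-Gaussian.

Let $G$ have operator norm at most 1. Then $\hat u^\top G\hat u'$ is unbiased for $\langle G,x\rangle$. For $z\ge1$, except with probability $Ce^{-z}$,

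$$|u^\top G\hat u'|\lesssim1+\sqrt{z/t},\qquad|\chi^\top G\hat u'|\lesssim\sqrt{z/t}\,\|\hat u'\|_2,\qquad\|\hat u'\|_2\lesssim1+\sqrt{(m+z)/t}.$$

On this event, $|\hat u^\top G\hat u'|\lesssim z\nu$, where $\nu=1+\sqrt m/\epsilon$. Clipping at $C\Lambda\nu$ therefore introduces bias at most $\nu/n$.

Take a $1/2$-net of the operator-norm ball, of size at most $5^{m^2}$. For each $G$ in the net, the server averages the clipped values. By Hoeffding's inequality, the expected maximum error over the net is $\lesssim\Lambda\nu(\alpha+m/\sqrt n)\lesssim\Lambda\nu\alpha$ under any attack.

The server outputs a matrix that minimizes the maximum discrepancy with these averages. Its trace-norm error is at most four times the maximum error over the net.

**Lower bound.** Let $x=\xi\xi'^\top/m\in K$, with $\xi,\xi'$ independent and uniform on $\{\pm1\}^m$. For a signed permutation matrix $G$, compare this law with the law of density $1+\delta\langle G,x\rangle$. In the seminorm $N=|\langle G,\cdot\rangle|$, the two means are $\delta/m$ apart. The sampling error is at most $n^{-1/2}\le\alpha\le R$.

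Let $M=\mathbb E[\xi\xi'^\top\mid Y]$. Bonami's inequality [19] states that a degree-two polynomial $F$ of uniform signs satisfies $\|F\|_{L_p}\le(p-1)\|F\|_{L_2}$ for $p\ge2$. With $p=2\epsilon$, it combines with (2) to give

$$\|M\|_F^2=\mathbb E[\xi^\top M\xi'\mid Y]\le e^{\epsilon/p}(p-1)\|M\|_F\le4\epsilon\|M\|_F.$$

For a uniformly random signed permutation, $\mathbb E_G\langle G,M\rangle^2=\|M\|_F^2/m$. The total variation distance between the report laws, averaged over $G$, is therefore at most $2\delta\epsilon m^{-3/2}$.

Take $\delta=\alpha m^{3/2}/(8\epsilon)\le1$. Then Lemma 3 applies for some $G$, and it gives $R\gtrsim\alpha\sqrt m/\epsilon$. Together with $R\ge\alpha$, this completes the proof. ∎
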